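\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\En}[1]{\mathscr L^{[#1]}}

\begin{document}
\title{A Short Proof of Global Linear Convergence for Centralized and Quantized Consensus ALADIN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus ALADIN (C-ALADIN) minimizes a sum of cost functions held by different agents. For smooth and strongly convex costs, the main convergence theorem of Du, Wang, Johansson, and Rikos states that its quantized decentralized version approaches a neighborhood of the optimum at a global linear rate. With exact coordination it converges to the optimum itself. We prove both statements by squaring two update equations. Quantization enters through a single scalar, which vanishes in the exact case. The proof has explicit constants, neglects no terms, and imports no convergence theorem. It also shows that the quantized iterates are bounded and that the radius of the neighborhood is at most linear in the quantization level. One auxiliary inequality in the original theorem is false as printed. We give a counterexample and prove the corrected form.
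\end{abstract}

\section{Introduction}

Many problems in control, learning, and power systems ask a group of agents to agree on a minimizer of the sum of their costs \cite{Boyd}. C-ALADIN \cite{DW23,DW25,Source} adapts the Augmented Lagrangian based Alternating Direction Inexact Newton (ALADIN) method \cite{Houska} to this task. It alternates between local minimization and averaging. The average is computed either exactly by a coordinator, or approximately by a quantized protocol on a directed graph.

This paper concerns the main convergence result of Du, Wang, Johansson, and Rikos, namely global linear convergence of the quantized method \cite[Theorem~4]{Source}, together with its centralized counterpart \cite[Theorem~3]{Source}. Their results for merely strictly convex costs and for non-convex costs are separate statements and are not treated here.

\subsection{Literature Review.}

The energy function used below comes from the analysis of Du and Wang \cite{DW23,DW25}. The quantized method was introduced in \cite{DJR}, and the proofs closest to ours are those in \cite{DJR,Source}. They express the local minimizer through two consecutive primal-dual pairs and substitute this formula into the strong monotonicity inequality. The result is split into five sums, which are handled one at a time. In \cite{Source}, a separate chain of estimates produces the contraction constant. Terms of second order in the quantization level are dropped, and boundedness of the quantized iterates is inferred from convergence of the exact method, whose trajectory is different. Among later papers, \cite{DWJR} quotes the linear rate from \cite{DW23,DW25}, and \cite{Han} posits a similar bound on the iterates of a quantized ADMM.

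A second line of work is operator splitting. Exact C-ALADIN with constant matrices is Peaceman--Rachford splitting in other variables (Remark~\ref{rem:PR}). Linear convergence of that splitting goes back to Lions and Mercier \cite{LM}, and the tight rate is due to Giselsson and Boyd \cite{GB}. Pathak and Wainwright \cite{PW} applied it to consensus problems, allowing inexact local solves. Comparing $\|a+b\|^2$ with $\|a-b\|^2$ for a monotone pair $(a,b)$ is the classical device of this theory \cite{Minty,LM}, and we borrow it. Our contribution is to apply it directly to the primal-dual updates, where it yields the energy function of \cite{Source} and isolates the whole effect of inexact averaging.

\subsection{Main Contributions.}

\noindent\textbullet\ \textbf{One computation for both theorems.}
Lemma~\ref{lem:main} holds however the global variable is chosen. It replaces the formula for the local minimizer, the five sums, and the separate derivation of the contraction constant. Theorems~\ref{thm:exact} and~\ref{thm:quant} follow in a few lines each.

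\noindent\textbullet\ \textbf{Complete error bounds.}
Completing a square shows that the quantized iterates are bounded. The same step gives a limiting radius $\mathcal O(\Delta)$ for quantization level $\Delta$, and this order is optimal.

\noindent\textbullet\ \textbf{Two corrections.}
The first inequality of \cite[Theorem~4]{Source} needs an error term (Section~\ref{sec:cycle}), and an exponent in \cite[Theorem~3]{Source} is off by one (Remark~\ref{rem:index}). Neither correction affects the one-step contraction inequalities, which we prove in full.

\textbf{Paper Organization.}
Sections~\ref{sec:notation} and~\ref{sec:problem} fix the setting. Section~\ref{sec:central} proves the key lemma and treats exact averaging. Section~\ref{sec:quant} treats quantized averaging. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}

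\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a symmetric $B\succ0$, let $\|a\|_B^2=a^\top Ba$. Floors, ceilings, maxima, minima, and inequalities of vectors are componentwise, and $\mathbf 1=(1,\dots,1)^\top$. A superscript $[k]$, with $k\ge1$, is an iteration index. Sums over $i$ run over all agents.

\textbf{Graph Theory.}
The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the vertices of a digraph $\mathcal G$. Agent $i$ can send messages to itself and to its out-neighbors $\mathcal N_i^+$. The diameter of $\mathcal G$ is $D$.

\textbf{Quantization.}
At level $\Delta>0$, a vector $y\in\mathbb R^n$ is rounded to $\Delta\lfloor y/\Delta\rfloor$ and represented by the integer vector $\lfloor y/\Delta\rfloor$.

\section{Problem Formulation}\label{sec:problem}

Agent $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$. The goal is to solve
\begin{equation}\label{eq:P}
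\min_{x_1,\dots,x_N,z}\ \sum_i f_i(x_i)\quad\text{s.t.}\quad x_i=z,\ \ i\in\mathcal V.
\end{equation}

\subsection*{Operational Assumptions}

Both assumptions are taken from \cite{Source}. The first is needed only in the decentralized case.

\begin{assumption}[Network]\label{ass:net}
The digraph $\mathcal G$ is strongly connected, and $D$ and $\Delta$ are known to all agents.
\end{assumption}

\begin{assumption}[Costs]\label{ass:cost}
Each $f_i$ is differentiable and $\mu_i$-strongly convex with $\mu_i>0$, and $\nabla f_i$ is $L_i$-Lipschitz.
\end{assumption}

Thus, for all $u,v\in\mathbb R^n$,
\begin{equation}\label{eq:muL}
\begin{aligned}
(u-v)^\top(\nabla f_i(u)-\nabla f_i(v))&\ge\mu_i\|u-v\|^2,\\
\|\nabla f_i(u)-\nabla f_i(v)\|&\le L_i\|u-v\|,
\end{aligned}
\end{equation}
and in particular $\mu_i\le L_i$. The function $\sum_i f_i$ has a unique minimizer $z^*$. The optimal multipliers of \eqref{eq:P} satisfy
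\begin{equation}\label{eq:KKT}
\lambda_i^*=-\nabla f_i(z^*),\qquad \sum_i\lambda_i^*=0.
\end{equation}

\section{Centralized C-ALADIN}\label{sec:central}

\subsection{Algorithm Description}

Fix symmetric matrices $B_i\succ0$. Given $(z^{[k]},\lambda^{[k]})$, agent $i$ computes
\begin{subequations}\label{eq:alg}
\begin{align}
x_i^{[k+1]}&=\arg\min_x\, f_i(x)+x^\top\lambda_i^{[k]}+\tfrac12\|x-z^{[k]}\|_{B_i}^2,\label{eq:x}\\
g_i&=B_i(z^{[k]}-x_i^{[k+1]})-\lambda_i^{[k]}.\label{eq:g}
\end{align}
The agents then obtain a common vector $z^{[k+1]}$ and set
\begin{equation}\label{eq:lam}
\lambda_i^{[k+1]}=B_i(x_i^{[k+1]}-z^{[k+1]})-g_i.
\end{equation}
\end{subequations}
In the centralized method, a coordinator supplies
\begin{equation}\label{eq:zexact}
z^{[k+1]}=\Big(\sum_iB_i\Big)^{-1}\sum_i\big(B_ix_i^{[k+1]}-g_i\big).
\end{equation}

\subsection{Convergence Analysis}

The energy function of \cite{DW25,Source} is
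\begin{equation*}
\En{k}=\sum_i\Big(\|z^{[k]}-z^*\|_{B_i}^2+\|\lambda_i^{[k]}-\lambda_i^*\|_{B_i^{-1}}^2\Big).
\end{equation*}
We also define a cross term and a constant:
\begin{align}
c^{[k]}&=2(z^{[k]}-z^*)^\top\sum_i\lambda_i^{[k]},\notag\\
\delta&=\min_i\frac{4\mu_i}{\|B_i\|+L_i^2\|B_i^{-1}\|}>0.\label{eq:delta}
\end{align}
The next lemma is the core of the paper. It does not use \eqref{eq:zexact}.

\begin{lemma}[Two Squares]\label{lem:main}
Under Assumption~\ref{ass:cost}, for any $(z^{[k]},\lambda^{[k]})$ and any choice of $z^{[k+1]}$, the updates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\begin{aligned}
&\delta\big(\En{k+1}+c^{[k+1]}\big)\le4\sum_i\mu_i\|x_i^{[k+1]}-z^*\|^2\\
&\qquad\le\big(\En{k}-c^{[k]}\big)-\big(\En{k+1}+c^{[k+1]}\big).
\end{aligned}
\end{equation}
\end{lemma}

\noindent\textbf{Proof:}
Put $a_i=x_i^{[k+1]}-z^*$ and $b_i=g_i+\lambda_i^*$. Then \eqref{eq:g} and \eqref{eq:lam} read
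\begin{align*}
B_ia_i+b_i&=B_i(z^{[k]}-z^*)-(\lambda_i^{[k]}-\lambda_i^*),\\
B_ia_i-b_i&=B_i(z^{[k+1]}-z^*)+(\lambda_i^{[k+1]}-\lambda_i^*).
\end{align*}
Take squared $B_i^{-1}$-norms and sum over $i$. Since $\sum_i\lambda_i^*=0$,
\begin{equation}\label{eq:squares}
\begin{aligned}
S+2G&=\En{k}-c^{[k]},\\
S-2G&=\En{k+1}+c^{[k+1]},
\end{aligned}
\end{equation}
where $S=\sum_i(\|a_i\|_{B_i}^2+\|b_i\|_{B_i^{-1}}^2)$ and $G=\sum_ia_i^\top b_i$.

Stationarity in \eqref{eq:x} gives $g_i=\nabla f_i(x_i^{[k+1]})$, so that $b_i=\nabla f_i(x_i^{[k+1]})-\nabla f_i(z^*)$ by \eqref{eq:KKT}. Hence $\|b_i\|\le L_i\|a_i\|$ and $a_i^\top b_i\ge\mu_i\|a_i\|^2\ge0$ by \eqref{eq:muL}. With \eqref{eq:delta}, these yield
\begin{equation*}
\delta(S-2G)\le\delta S\le4\sum_i\mu_i\|a_i\|^2\le4G.
\end{equation*}
By \eqref{eq:squares}, this is \eqref{eq:main}. \hfill$\blacksquare$

\begin{theorem}[Global Linear Convergence, Exact Averaging]\label{thm:exact}
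Let Assumption~\ref{ass:cost} hold and let $\sum_i\lambda_i^{[1]}=0$. With $\delta$ as in \eqref{eq:delta}, the iterates of \eqref{eq:alg}--\eqref{eq:zexact} satisfy, for all $k\ge1$,
\begin{align}
\delta\En{k+1}&\le4\sum_i\mu_i\|x_i^{[k+1]}-z^*\|^2,\label{eq:e1}\\
\En{k+1}&\le\frac1{1+\delta}\En{k},\label{eq:e2}\\
\En{k}&\le\Big(\frac1{1+\delta}\Big)^{k-1}\En{1}.\label{eq:e3}
\end{align}
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:exact}. \hfill$\blacksquare$

\begin{remark}[Comparison with the Centralized Statement]\label{rem:index}
This is \cite[Theorem~3]{Source} with an explicit $\delta$. The condition on $\lambda^{[1]}$ is the case $k=1$ of the standing relation \cite[(15)]{Source}. The exponent in \eqref{eq:e3} is printed there as $k$, which fails at $k=1$ unless $\En{1}=0$. For $k\ge2$ we have $k-1\ge k/2$, so the printed form holds once $1+\delta$ is replaced by $\sqrt{1+\delta}$.
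\end{remark}

\section{Quantized Decentralized C-ALADIN}\label{sec:quant}

\subsection{Algorithm Description}

The decentralized method of \cite{DJR,Source} runs \eqref{eq:alg} with $B_i=\rho I$, $\rho>0$, and replaces \eqref{eq:zexact} by
\begin{equation}\label{eq:zquant}
z^{[k+1]}=\mathrm{FQAC}(y_1,\dots,y_N),\quad y_i=x_i^{[k+1]}-\frac{g_i}{\rho}.
\end{equation}
Here FQAC is the averaging protocol used in \cite{DJR,Source}, which is based on \cite{Rikos}. Algorithm~\ref{alg:FQAC} states it in integer units. We omit the hats that mark quantized iterates in \cite{Source}. The energy becomes
\begin{equation*}
\En{k}=\rho N\|z^{[k]}-z^*\|^2+\frac1\rho\sum_i\|\lambda_i^{[k]}-\lambda_i^*\|^2.
\end{equation*}

\begin{algorithm}[ht]\small
\caption{FQAC: Finite-time Quantized Average Consensus}\label{alg:FQAC}
\textbf{Initialization.} Agent $i$ sets $\chi_i=2\lfloor y_i/\Delta\rfloor$ and $\xi_i=2$.

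\textbf{Iteration.} All agents repeat the following block synchronously.
\begin{enumerate}
\item Set $M_i=\lceil\chi_i/\xi_i\rceil$ and $m_i=\lfloor\chi_i/\xi_i\rfloor$.
\item In each of $D$ consecutive steps:
\begin{enumerate}
\item Replace $M_i$ by the maximum, and $m_i$ by the minimum, over agent $i$ and its in-neighbors.
\item While $\xi_i>1$, send the piece $\lfloor\chi_i/\xi_i\rfloor$ to an independently and uniformly chosen agent in $\mathcal N_i^+\cup\{i\}$, subtract it from $\chi_i$, and decrease $\xi_i$ by one.
\item Add the received pieces to $\chi_i$ and their number to $\xi_i$.
\end{enumerate}
\item If $M_i-m_i\le\mathbf 1$, stop.
\end{enumerate}
\textbf{Output.} $\Delta m_i$.
\end{algorithm}

The protocol stops with probability one. This fact is imported from \cite{Rikos} in \cite{Source}. It only ensures that the iterates are defined, and it enters none of our estimates. Appendix~\ref{app:stop} gives a proof for completeness.

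\subsection{Convergence Analysis}

\begin{lemma}[Averaging Error]\label{lem:avg}
Under Assumption~\ref{ass:net}, all agents stop together and with the same output $z$. Moreover, $\|\bar y-z\|\le2\sqrt n\Delta$, where $\bar y=\frac1N\sum_iy_i$.
\end{lemma}

\noindent\textbf{Proof:}
After the $D$ steps of a block, every agent holds the same $M=\max_i\lceil\chi_i/\xi_i\rceil$ and $m=\min_i\lfloor\chi_i/\xi_i\rfloor$, evaluated at the start of the block. This proves the first claim. The sums $\sum_i\chi_i$ and $\sum_i\xi_i$ are conserved. Their ratio $w=\frac1N\sum_i\lfloor y_i/\Delta\rfloor$ is a weighted mean of the vectors $\chi_i/\xi_i$. On stopping, therefore,
\begin{equation*}
m\le w\le\bar y/\Delta\le w+\mathbf 1\le M+\mathbf 1\le m+2\cdot\mathbf 1 .
\end{equation*}
Since $z=\Delta m$, the bound follows. \hfill$\blacksquare$

\begin{theorem}[Global Linear Convergence, Quantized Averaging]\label{thm:quant}
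Let Assumptions~\ref{ass:net} and~\ref{ass:cost} hold and let $\rho>0$. Run \eqref{eq:alg} and \eqref{eq:zquant} with $B_i=\rho I$ and $\|\sum_i\lambda_i^{[1]}\|\le2\rho N\sqrt n\Delta$. Set
\begin{equation*}
\delta=\min_i\frac{4\rho\mu_i}{\rho^2+L_i^2},\qquad\theta=\frac1{\sqrt{1+\delta}}.
\end{equation*}
Then $R=\sup_k\|z^{[k]}-z^*\|$ satisfies
\begin{equation}\label{eq:R}
R\le\max\Bigg\{\sqrt{\frac{\En{1}}{\rho N}},\ \frac{4\sqrt n\Delta}{1-\theta}\Bigg\}.
\end{equation}
With $E=4\rho RN\sqrt n\Delta$, we have for all $k\ge1$
\begin{align}
\delta\En{k+1}&\le4\sum_i\mu_i\|x_i^{[k+1]}-z^*\|^2+\delta E,\label{eq:q1}\\
\En{k+1}&\le\frac1{1+\delta}\En{k}+\frac4{1+\delta}E,\label{eq:q2}\\
\sqrt{\En{k+1}}&\le\theta\sqrt{\En{k}}+4\sqrt{\rho Nn}\,\Delta.\label{eq:q3}
\end{align}
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:quant}. \hfill$\blacksquare$

\begin{remark}[Comparison with the Quantized Statement]
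Inequality \eqref{eq:q2} is the conclusion of \cite[Theorem~4]{Source}, with $E$ as its term $\mathcal O(N\sqrt n\Delta)$. Before the $\Delta^2$ part is dropped, the corresponding term in \cite[Appendix~II]{Source} is
\begin{equation*}
6\rho\,(M_z+2\sqrt n\Delta)\,N\sqrt n\Delta,
\end{equation*}
where $M_z$ bounds the distance from the unrounded global variables to $z^*$. Lemma~\ref{lem:avg} gives $R\le M_z+2\sqrt n\Delta$, so $E$ is at most two thirds of that term.

Inequality \eqref{eq:q1} is printed in \cite{Source} without $\delta E$, and in that form it is false (Section~\ref{sec:cycle}). It does hold without $\delta E$ if the energy is evaluated at the unrounded update: apply Lemma~\ref{lem:main} with $z^{[k+1]}=\bar y$, for which $c^{[k+1]}=0$.
\end{remark}

\begin{remark}[Arbitrary Initialization]
The bound on $\sum_i\lambda_i^{[k]}$ and the agreement of the agents on $z^{[k]}$ are used at every $k$ in \cite{Source}. One iteration establishes both from any starting point, even if the agents begin with different copies of $z$ (see the first lines of Appendices~\ref{app:exact} and~\ref{app:quant}). Both theorems therefore hold for every initialization, with $k=2$ as the initial index. The first step cannot be included in general (Section~\ref{sec:init}).
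\end{remark}

\begin{remark}[Error Accumulation]
Iterating \eqref{eq:q3} gives
\begin{equation}\label{eq:radius}
\|z^{[k]}-z^*\|\le\theta^{k-1}\sqrt{\frac{\En{1}}{\rho N}}+\frac{4\sqrt n\Delta}{1-\theta}.
\end{equation}
The limiting radius is thus $\mathcal O(\Delta)$. The bound stated in \cite[Remark~2]{Source} gives $\mathcal O(\sqrt\Delta)$.
\end{remark}

\begin{remark}[Relation to Operator Splitting]\label{rem:PR}
Let $u_i^{[k]}=z^{[k]}-B_i^{-1}\lambda_i^{[k]}$ and $y_i=x_i^{[k+1]}-B_i^{-1}g_i$. Then $x_i^{[k+1]}$ is the proximal point of $f_i$ at $u_i^{[k]}$ in the metric $B_i$, and
\begin{equation*}
y_i=2x_i^{[k+1]}-u_i^{[k]},\qquad u_i^{[k+1]}=2z^{[k+1]}-y_i.
\end{equation*}
With \eqref{eq:zexact}, this is Peaceman--Rachford splitting, and for $B_i=\rho I$ it is FedSplit \cite{PW}. A proof along that route needs the change of variables, a contraction theorem for the first reflection, and nonexpansiveness of the second. It must then convert distances in $u$ to the energy and back, and under quantization the two differ. The identities \eqref{eq:squares} make these separate steps unnecessary. We have not optimized $\delta$; see \cite{GB} for the tight factor of the exact splitting.
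\end{remark}

\section{Examples}\label{sec:examples}

In both examples $B_i=I$, and all agents have the same cost and the same state.

\subsection{A Quantized Cycle}\label{sec:cycle}

Let $f_i(x)=\frac32\|x-\frac23\Delta\mathbf 1\|^2$, so that $z^*=\frac23\Delta\mathbf 1$ and $\lambda_i^*=0$. On equal inputs $y$, FQAC returns $\Delta\lfloor y/\Delta\rfloor$. Start at the optimum. In units of $\Delta\mathbf 1$, the iterates are
\begin{equation*}
\begin{array}{c|cc|ccc}
k&z^{[k]}&\lambda_i^{[k]}&x_i^{[k+1]}&g_i&y_i\\\hline
1&2/3&0&2/3&0&2/3\\
2,4,\dots&0&2/3&1/3&-1&4/3\\
3,5,\dots&1&1/3&2/3&0&2/3
\end{array}
\end{equation*}
For every odd $k$ we have $x_i^{[k+1]}=z^*$ but $\En{k+1}=\frac89Nn\Delta^2$. Hence no $\delta>0$ satisfies \eqref{eq:q1} without an error term, even for large $k$. Also $\limsup_k\|z^{[k]}-z^*\|=\frac23\sqrt n\Delta$, so the order $\sqrt n\Delta$ in \eqref{eq:radius} cannot be improved.

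\subsection{Unbalanced Initial Multipliers}\label{sec:init}

Let $n=1$, $f_i(x)=\frac72x^2$, $z^{[1]}=1$, and $\lambda_i^{[1]}=-1$. Then $x_i^{[2]}=\frac14$ and $g_i=\frac74$. Exact averaging gives $z^{[2]}=-\frac32$ and $\lambda_i^{[2]}=0$. So does FQAC whenever $1/(2\Delta)$ is an integer. The energy rises from $2N$ to $\frac94N$, however small such a $\Delta$ is. A condition on $\sum_i\lambda_i^{[1]}$ is therefore needed for contraction at the first step.

\section{Conclusion}\label{sec:conclusion}

Up to one cross term, the old and new energies of C-ALADIN are the squared norms of a sum and a difference of the same two vectors. Strong convexity and smoothness make the second smaller than the first by a fixed factor. The cross term vanishes under exact averaging and is of order $\Delta$ under quantized averaging. This proves both global linear convergence theorems.

\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

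Summing \eqref{eq:lam} and using \eqref{eq:zexact} gives $\sum_i\lambda_i^{[k+1]}=0$. Together with the hypothesis on $\lambda^{[1]}$, this shows that $c^{[k]}=0$ for all $k\ge1$. The first inequality in \eqref{eq:main} is now \eqref{eq:e1}. Its two outer terms give \eqref{eq:e2}, and induction gives \eqref{eq:e3}.

\section{Proof of Theorem~\ref{thm:quant}}\label{app:quant}

Summing \eqref{eq:lam} gives $\sum_i\lambda_i^{[k+1]}=\rho N(\bar y-z^{[k+1]})$. By Lemma~\ref{lem:avg} and the hypothesis on $\lambda^{[1]}$, we have $\|\sum_i\lambda_i^{[k]}\|\le2\rho N\sqrt n\Delta$ for all $k\ge1$. Write $r_k=\sqrt{\En{k}}$ and $\varepsilon=2\sqrt{\rho Nn}\,\Delta$. Since $\sqrt{\rho N}\|z^{[k]}-z^*\|\le r_k$,
\begin{equation}\label{eq:c}
|c^{[k]}|\le4\rho N\sqrt n\Delta\,\|z^{[k]}-z^*\|\le2\varepsilon r_k.
\end{equation}
The $\delta$ of the theorem is \eqref{eq:delta} for $B_i=\rho I$, so Lemma~\ref{lem:main} gives
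\begin{equation}\label{eq:step}
(1+\delta)\big(\En{k+1}+c^{[k+1]}\big)\le\En{k}-c^{[k]}.
\end{equation}

From \eqref{eq:c} and \eqref{eq:step} we get $r_{k+1}^2-2\varepsilon r_{k+1}\le\theta^2(r_k^2+2\varepsilon r_k)$. Adding $\varepsilon^2$ and using $\theta^2\le\theta$ yields
\begin{equation*}
(r_{k+1}-\varepsilon)^2\le(\theta r_k+\varepsilon)^2.
\end{equation*}
Thus $r_{k+1}\le\theta r_k+2\varepsilon$, which is \eqref{eq:q3}. By induction $r_k\le\max\{r_1,2\varepsilon/(1-\theta)\}$, which gives \eqref{eq:R}.

Finally, $|c^{[k]}|\le E$ for all $k$ by \eqref{eq:c}. The first inequality in \eqref{eq:main} then gives \eqref{eq:q1}, and \eqref{eq:step} gives
\begin{equation*}
(1+\delta)\En{k+1}\le\En{k}+(2+\delta)E.
\end{equation*}
Since $\rho^2+L_i^2\ge2\rho L_i\ge2\rho\mu_i$, we have $\delta\le2$, and \eqref{eq:q2} follows.

\section{Termination of Algorithm~\ref{alg:FQAC}}\label{app:stop}

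We use the sum-of-squares potential familiar from quantized consensus \cite{Kashyap}. Ignore the stopping test and fix one coordinate. Step 2b) cuts $\chi_i$ into $\xi_i$ integer pieces, counting the one that is kept. Each equals $\lfloor\chi_i/\xi_i\rfloor$ or $\lceil\chi_i/\xi_i\rceil$, and a smallest one is sent whenever $\xi_i\ge2$. Let $\Phi$ be the sum of the squares of all $2N$ pieces.

A fixed number of integers with a given sum have the least sum of squares exactly when they differ by at most one. Hence a step lowers $\Phi$ if it brings together two pieces that differ by at least two. Otherwise it only moves pieces between agents.

Let $\alpha$ and $\beta$ be the smallest and largest values of a piece, and suppose $\beta-\alpha\ge2$. Consider the following routing, ended as soon as $\Phi$ drops. One piece moves in each step, and all others stay with their agents.
\begin{enumerate}
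\item Some agent has at least two pieces. From it, relay a piece along a shortest path, possibly empty, to a nearest agent holding $\alpha$.
\item That agent now has at least two pieces and can send $\alpha$. Relay $\alpha$ along a shortest path to a nearest agent holding $\beta$.
\end{enumerate}
This lowers $\Phi$ within $2D$ steps. Each step sends $N$ pieces, each with at most $N$ possible destinations. So the routing has probability at least $N^{-2DN}$, whatever the current state.

The nonnegative integer $\Phi$ can drop only finitely often. With probability one, therefore, $\beta-\alpha\le1$ eventually holds, and it then persists. Once this has happened in all $n$ coordinates, the next full block passes the stopping test.

\begin{thebibliography}{99}

\bibitem{Boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, no.~1, pp.~1--122, 2011.

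\bibitem{DW23} X.~Du and J.~Wang, ``Consensus ALADIN: A framework for distributed optimization and its application in federated learning,'' arXiv:2306.05662, 2023.

\bibitem{DW25} X.~Du and J.~Wang, ``Distributed consensus optimization with Consensus ALADIN,'' in \emph{Proc. American Control Conf.}, 2025, pp.~2949--2955.

\bibitem{Source} X.~Du, J.~Wang, K.~H. Johansson, and A.~I. Rikos, ``Distributed and decentralized optimization algorithms via Consensus ALADIN,'' arXiv:2605.20638, 2026.

\bibitem{Houska} B.~Houska, J.~Frasch, and M.~Diehl, ``An augmented Lagrangian based algorithm for distributed nonconvex optimization,'' \emph{SIAM J. Optim.}, vol.~26, no.~2, pp.~1101--1127, 2016.

\bibitem{DJR} X.~Du, K.~H. Johansson, and A.~I. Rikos, ``Decentralized optimization via RC-ALADIN with efficient quantized communication,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025, pp.~4357--4363; arXiv:2508.06197.

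\bibitem{DWJR} X.~Du, S.~Wu, K.~H. Johansson, and A.~I. Rikos, ``A global convergence analysis of Consensus ALADIN for convex optimization,'' arXiv:2606.08112, 2026.

\bibitem{Han} B.~Han, X.~Du, K.~H. Johansson, and A.~I. Rikos, ``Decentralized linearized consensus ADMM with efficient quantized communication,'' arXiv:2607.19074, 2026.

\bibitem{LM} P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, no.~6, pp.~964--979, 1979.

\bibitem{GB} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, pp.~532--544, 2017.

\bibitem{PW} R.~Pathak and M.~J. Wainwright, ``FedSplit: An algorithmic framework for fast federated optimization,'' in \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020; arXiv:2005.05238.

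\bibitem{Minty} G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, pp.~341--346, 1962.

\bibitem{Rikos} A.~I. Rikos, C.~N. Hadjicostis, and K.~H. Johansson, ``Non-oscillating quantized average consensus over dynamic directed topologies,'' \emph{Automatica}, vol.~146, 2022.

\bibitem{Kashyap} A.~Kashyap, T.~Ba\c{s}ar, and R.~Srikant, ``Quantized consensus,'' \emph{Automatica}, vol.~43, no.~7, pp.~1192--1203, 2007.

\end{thebibliography}
\end{document}
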